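# The spectra of two-variable logics with Presburger quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sets of cardinalities that can be described, over finite structures, by two-variable logics that compare counts using linear arithmetic. For the guarded logic $\mathsf{GP}^2$ with global cardinality constraints, the spectra of tuples of unary formulas are exactly the *prequadratic* sets: those defined existentially by linear constraints and inequalities $z\le uv$. A defining formula can be computed in triply exponential time. Without global constraints one obtains exactly the finite unions of additively closed prequadratic sets. For the unguarded logic $\mathsf P^2$, which is undecidable, the spectra of tuples that partition the domain are exactly the sets of non-zero vectors that are Diophantine with polynomially bounded unknowns. So for a fixed $\mathsf P^2$ sentence, the existence of a model whose size is given in binary is in NP, and it can be NP-complete. We also deduce that the model sizes of a guarded sentence with global constraints form an effectively ultimately periodic set. Finite satisfiability of such a sentence stays decidable when we add a constraint on cardinalities in Büchi arithmetic, but not in Semenov arithmetic.

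## 1 Introduction

The subject of this paper is the *spectrum problem* for a logic: describe the sets of numbers, or of vectors of numbers, that occur as cardinalities in the finite models of its sentences. An effective description reduces finite satisfiability, with or without further constraints on sizes, to a question of arithmetic. For first-order logic the sets of model sizes are those in NE, that is, nondeterministic time $2^{O(\ell)}$ on inputs of $\ell$ bits [17]. Asser's question, whether these sets are closed under complement, thus asks whether NE = coNE [11], and three variables already carry its full difficulty [19]. With two variables and counting quantifiers, the logic $\mathsf C^2$, the spectra are semilinear [18]. They remain so when counts can be tested modulo constants [5].

More recent work lets formulas compare counts with one another. A *Presburger quantifier* asserts a linear relation between the numbers of elements $y$ satisfying several formulas $\phi_t(x,y)$. Adding these quantifiers to two-variable logic gives $\mathsf P^2$, which is undecidable [4, 13]. If only neighbors of $x$ may be counted we get the decidable logic $\mathsf{GP}^2$. Both logics arise in the verification of graph neural networks [6].

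Benedikt, Lu and Tan [8] proved that finite satisfiability of $\mathsf{GP}^2$ is EXP-complete, and showed how to compute the spectra of $\mathsf C^2$. They also found a $\mathsf{GP}^2$ sentence whose spectrum is not semilinear: it bounds the size of one set by a quadratic function of the size of another. They left open how the spectra of $\mathsf{GP}^2$ can be represented. Benedikt, Lu, Perry and Tan [7] have since shown that $\mathsf{GP}^2$ remains decidable with *global cardinality constraints*, which are linear constraints on the sizes of definable sets. To our knowledge, no exact description of the spectra was known for any of these three logics.

We give exact descriptions for all three. In the guarded case, the phenomenon found in [8] is the only source of non-linearity. With global constraints, the spectra are the sets definable existentially from linear constraints and inequalities $z\le uv$. Without them, the spectra are the finite unions of additively closed sets of this kind (Theorem 14). In the unguarded case, products become exact and nothing else happens. Provided the counted formulas partition the domain, the spectra of $\mathsf P^2$ are the Diophantine sets of non-zero vectors with polynomially bounded unknowns (Theorem 9). Thus a model of a fixed $\mathsf P^2$ sentence, which may need about $n^2$ bits to write down, has an existence certificate of $O(\log n)$ bits. Table 1 summarizes the results.

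Asser's question for $\mathsf P^2$ turns out to be equivalent to a collapse in bounded arithmetic (Corollary 13), while for the guarded logic it has a positive answer (Corollary 19). It was noted in [8] that $\mathsf C^2$ tolerates global constraints from any decidable extension of Presburger arithmetic, with Büchi and Semenov arithmetic as examples. We show that $\mathsf{GP}^2$ tolerates the first but not the second (Section 6).

The difficulty throughout is that degrees are unbounded, so the graphs to be built may be dense or even complete. We show that a model can be rearranged so that elements of the same type have almost the same degrees (Lemma 10). A detachment argument from design theory then reduces the existence of a model to finitely many quadratic equations (Lemma 12). In the guarded case we weaken the equations to inequalities, using a realization result for almost regular colored degree sequences of arbitrary density (Lemma 15).

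## 2 Preliminaries

**Basic notions.** Structures are finite and non-empty, over unary and binary predicates, with equality. Numerical variables range over $\mathbb N$. We write $\preccurlyeq$ for the pointwise order on vectors, $\|\cdot\|$ for the largest absolute value of an entry, and $\mathbf 1_i$ for the $i$th unit vector. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**Linear algebra.** A *linear system* has the form $A\mathbf z=\mathbf b$ with $A\in\mathbb Z^{m\times r}$ and $\mathbf b\in\mathbb Z^m$. Its *periods* are the minimal non-zero solutions of $A\mathbf z=\mathbf 0$. A solution that lies above no period is a minimal solution.

**Lemma 1** ([24]). *The entries of a period sum to at most $(1+r\|A\|)^m$. The entries of a minimal solution sum to at most $(1+r\|A\|+\|\mathbf b\|)^m$.*

A family of sets is *laminar* if any two members are disjoint or nested. The incidence matrix of the union of two laminar families is totally unimodular [26, Chapter 41], which gives the following.

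**Lemma 2** (Rounding). *Let $\mathcal F_1,\mathcal F_2$ be laminar families on a finite set $S$, and let $f:S\to\mathbb R_{\ge0}$. There is $f':S\to\mathbb N$ such that, on each singleton and each member of $\mathcal F_1\cup\mathcal F_2$, the sum of $f'$ is the floor or the ceiling of the sum of $f$.*

**Arithmetic with products.**

**Definition 3** (Prequadratic set). A *prequadratic formula* is built from linear inequalities and atoms $z\le uv$ using $\wedge$, $\vee$ and $\exists$. The set it defines is *prequadratic*. A *prequadratic system* is a linear system together with atoms $z\le uv$ on its variables. It is *homogeneous* if the right-hand side of the linear system is $\mathbf 0$.

Boolean combinations of linear inequalities and congruences can be written as prequadratic formulas. Every prequadratic set is, effectively, a finite union of projections of solution sets of prequadratic systems.

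**Definition 4** (Bounded Diophantine set). A set $X\subseteq\mathbb N^k$ is *bounded Diophantine* if
$$X=\{\mathbf x\mid \exists y_1,\dots,y_r\le p(\mathbf x)\ \ q(\mathbf x,\mathbf y)=0\}$$
for a polynomial $p$ over $\mathbb N$ and a polynomial $q$ over $\mathbb Z$.

This is the class $E_1$ of bounded arithmetic [28]. It contains the polynomial inequalities, and it is closed under $\wedge$, $\vee$ and polynomially bounded $\exists$. Closing also under negation gives the class $\Delta_0$ of *rudimentary* sets.

**Colored graphs.**

**Definition 5** (Palette, colored graph). A *palette* consists of finite sets $\Pi$ of vertex colors and $C$ of edge colors, an involution $c\mapsto\tilde c$ on $C$, and a *source* map $s:C\to\Pi$. We call $\tilde c$ the *dual* of $c$, put $t(c)=s(\tilde c)$, and say that $c$ goes from $s(c)$ to $t(c)$.

A *colored graph* on a finite set gives each vertex a color $\mathrm{col}(v)\in\Pi$, and each ordered pair of distinct vertices a color $\mathrm{col}(u,v)\in C$. We require that $\mathrm{col}(u,v)$ has source $\mathrm{col}(u)$ and dual $\mathrm{col}(v,u)$. The *degree vector* $\deg(v)\in\mathbb N^C$ counts the pairs $(v,u)$ by color. The *census* is the vector in $\mathbb N^\Pi$ that counts the vertices by color.

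## 3 Logics and prior results on their spectra

Formulas use the two variables $x$ and $y$. The logic $\mathsf P^2$ is the closure of the atoms under Boolean operations and the quantifier
$$\sum_t\kappa_t\cdot\#_y[\phi_t(x,y)]\ \circledast\ \delta,$$
and likewise with $x$ and $y$ exchanged. Here $\kappa_t$ and $\delta$ are integers in binary, and $\circledast$ is $\ge$ or congruence modulo a constant $m\ge2$. The term $\#_y[\phi]$ denotes the number of $y$ satisfying $\phi$. Ordinary quantifiers and equalities between counts are definable. The special case $\#_y[\phi]=\#_y[\chi]$ is the *Härtig quantifier*.

In $\mathsf{GP}^2$, each $\phi_t$ must have the form $R(x,y)\wedge\chi$ or $R(y,x)\wedge\chi$. We may also form $\exists x\,\phi(x)$ when only $x$ is free. The logic $\mathsf{GP}^2_g$ further allows *global constraints* $\sum_t\kappa_t|\phi_t(x)|\circledast\delta$ as subformulas, where $|\phi|$ is the number of elements satisfying $\phi$. Apart from allowing congruences and self-loops, this is the logic $\mathsf{GandLP}^2$ of [7]. We have $\mathsf{GP}^2\subseteq\mathsf{GP}^2_g\subseteq\mathsf P^2$.

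**Definition 6** (Spectrum). For a sentence $\psi$ and unary formulas $\phi_1(x),\dots,\phi_k(x)$, the *spectrum* is the set of vectors $(|\phi_1|,\dots,|\phi_k|)$ obtained in models of $\psi$. It is a *partition spectrum* if, in every model of $\psi$, each element satisfies exactly one $\phi_i$. A *spectrum of a logic* is one for which $\psi$ and all $\phi_i$ belong to that logic.

The 1-type spectrum of [8] is a partition spectrum. So is the set of sizes of models of $\psi$, which we call its *size spectrum*.

| Logic | Finite satisfiability | Spectra |
|---|---|---|
| $\mathsf C^2$ | NEXP-complete [25] | semilinear [18, 8] |
| $\mathsf{GP}^2$ | EXP-complete [8] | **finite unions of additively closed prequadratic sets** |
| $\mathsf{GP}^2_g$ | decidable [7] | **prequadratic sets** |
| $\mathsf P^2$ | undecidable [4, 13] | **bounded Diophantine sets avoiding $\mathbf 0$** (partition spectra) |

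*Table 1. The characterizations in bold are proved in this paper.*

We will work with graphs rather than formulas.

**Definition 7** (Specification). A *specification* consists of:

- a palette;
- a Presburger-definable set $\Gamma\subseteq\mathbb N^\Pi\setminus\{\mathbf 0\}$;
- for each $\pi\in\Pi$, a linear system $A_\pi\mathbf z=\mathbf b_\pi$ in variables $\mathbf z=(\mathbf d,\mathbf w)\in\mathbb N^C\times\mathbb N^r$.

A *witness* for a vertex $v$ of color $\pi$ is a solution of this system with $\mathbf d=\deg(v)$. A *model* is a colored graph whose census is in $\Gamma$ and in which every vertex has a witness.

The specification is *guarded* if for all $\pi,\pi'$ there is a designated *silent* color $o(\pi,\pi')$ from $\pi$ to $\pi'$, with dual $o(\pi',\pi)$, whose column is zero in every one of the matrices. The other edge colors are *audible*.

**Lemma 8.** *From $\mathsf P^2$ formulas $\psi,\phi_1,\dots,\phi_k$ one can compute, in exponential time, a specification and sets $\Pi_1,\dots,\Pi_k\subseteq\Pi$ such that the spectrum is*
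$$\Big\{\big(\textstyle\sum_{\pi\in\Pi_i}n_\pi\big)_{i\le k}\ \Big|\ (n_\pi)_\pi\text{ is the census of a model}\Big\}.$$
*The set $\Gamma$ is given by a quantifier-free formula, and the models of the specification have the same sizes as those of $\psi$. For $\mathsf{GP}^2_g$ formulas the specification can be taken to be guarded.*

The proof is a routine use of types, and is given in Appendix A.

## 4 Partition spectra of $\mathsf P^2$ are bounded Diophantine

This section establishes the following characterization.

**Theorem 9.** *For $X\subseteq\mathbb N^k\setminus\{\mathbf 0\}$ the following are equivalent.*

1. *$X$ is a partition spectrum of $\mathsf P^2$.*
2. *$X$ is bounded Diophantine.*
3. *$X$ is a partition spectrum of two-variable first-order logic with equality and the Härtig quantifier.*

*The passage from (1) to (2) is effective.*

**Balancing degrees.** Our first lemma makes vertices of the same color almost indistinguishable by their degrees. It allows a set $H$ of exceptional vertices, which will be needed in Section 5. Given $H$, write $\deg(v)=\mathrm{in}(v)+\mathrm{out}(v)$, where $\mathrm{in}(v)$ counts the pairs $(v,u)$ with $u\in H$.

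**Lemma 10** (Balancing). *From a specification one can compute $K\ge1$ with the following property. For every model and every set $H$ of its vertices, there is a model on the same colored vertex set such that:*

- *the number of pairs of each color outside $H$ is unchanged;*
- *the vertices outside $H$ have witnesses $(\deg(v),\mathbf w(v))$ with $\|\mathrm{out}(u)-\mathrm{out}(v)\|\le K$ and $\|\mathbf w(u)-\mathbf w(v)\|\le K$ whenever $u,v\notin H$ have the same color.*

*Proof.* For a witness of $v$, put $\hat{\mathbf z}(v)=(\mathrm{out}(v),\mathrm{in}(v),\mathbf w(v))$. Duplicating the columns indexed by $C$ turns $A_\pi$ into a matrix $\hat A_\pi$ with $\hat A_\pi\hat{\mathbf z}(v)=\mathbf b_\pi$. Let $\rho$ be the projection onto the first $2|C|$ coordinates.

Let $\mathcal V_\pi$ be the finite set consisting of the vectors $(\mathbf 1_i-\mathbf 1_j,\mathbf 0)$, for $i,j$ among those first coordinates, and the vectors $\pm(\rho\mathbf 1_i,\hat A_\pi\mathbf 1_i)$, for all coordinates $i$. A minimal non-empty zero-sum list of vectors from $\mathcal V_\pi$ corresponds to a period of the matrix with these columns. By Lemma 1 we can compute a bound $K$ on the length of such lists, valid for all $\pi$.

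Among the models on the given colored vertex set that satisfy the first requirement, choose one, with witnesses, minimizing $\sum_{v\notin H}\sum_j\hat z_j(v)^2$. Suppose that $u,v\notin H$ have color $\pi$, and that $\boldsymbol\delta=\hat{\mathbf z}(u)-\hat{\mathbf z}(v)$ has an entry with $|\delta_i|>K$.

For each vertex $x\ne u,v$ there is a *move* that exchanges the colors of $(u,x)$ and $(v,x)$, and correspondingly of the reverse pairs. One further move exchanges the colors of $(u,v)$ and $(v,u)$. A move subtracts a vector $\mathbf a$ of the form $\mathbf 1_j-\mathbf 1_{j'}$ from $(\mathrm{out}(u),\mathrm{in}(u))$ and adds it to $(\mathrm{out}(v),\mathrm{in}(v))$. It leaves $\mathrm{out}$ and $\mathrm{in}$ unchanged at every other vertex. Different moves affect different pairs, and the vectors of all the moves sum to $\rho\boldsymbol\delta$.

Form a list containing $(\mathbf a,\mathbf 0)$ for each move, and $|\delta_j|$ copies of $-\mathrm{sgn}(\delta_j)(\rho\mathbf 1_j,\hat A_\pi\mathbf 1_j)$ for each $j$. Its sum is zero, since $\hat A_\pi\boldsymbol\delta=\mathbf 0$. Split it into minimal zero-sum lists, and take one that contains a copy belonging to coordinate $i$. This sublist gives a set of moves and an integer vector $\boldsymbol\mu$ such that:

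- each $\mu_j$ lies between $0$ and $\delta_j$, and $0<|\mu_i|\le K<|\delta_i|$;
- the vectors of the chosen moves sum to $\rho\boldsymbol\mu$, and $\hat A_\pi\boldsymbol\mu=\mathbf 0$.

Perform these moves. The vectors $\hat{\mathbf z}(u)-\boldsymbol\mu$ and $\hat{\mathbf z}(v)+\boldsymbol\mu$ are non-negative, so they provide witnesses for $u$ and $v$. The sum $\sum_{x\notin H}\mathrm{out}(x)$ is unchanged, so the first requirement still holds. The quantity being minimized falls by $2\sum_j\mu_j(\delta_j-\mu_j)>0$, a contradiction. ∎

Taking $H=\emptyset$, we see that every census of a model is attained with at most $(K+1)^{|C|}$ degree vectors per vertex color.

**Outlines.** Consider a finite family of disjoint *classes* of vertices. Class $a$ has a size $n_a$, a vertex color $\pi_a$, and an intended degree vector $\mathbf d_a\in\mathbb N^C$.

**Definition 11** (Outline). An *outline* for these classes is a family of natural numbers $e_{abc}$, for classes $a,b$ and $c\in C$, such that:

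- (O1) $e_{abc}=0$ unless $s(c)=\pi_a$; $\ e_{abc}=e_{ba\tilde c}$; and $e_{aac}$ is even if $c=\tilde c$.
- (O2) $\sum_c e_{abc}=n_a(n_b-[a=b])$.
- (O3) $\sum_b e_{abc}=n_a\,\mathbf d_a(c)$.

The next lemma is a version, for directed colors, of the detachment theorems of [16, 23, 2].

**Lemma 12** (Detachment). *There is a colored graph in which every vertex of each class $a$ has color $\pi_a$ and degree vector $\mathbf d_a$ if and only if there is an outline.*

*Proof.* **Suppose that the graph exists.** Let $e_{abc}$ count the pairs of color $c$ from class $a$ to class $b$. This is an outline.

**Suppose that there is an outline.** Discard empty classes. If all classes are singletons, then (O2) selects one color for each pair, and (O1) and (O3) say that this is the required graph. Otherwise take a class $a$ with $n_a\ge2$. We split it into a singleton $v$ and a class $a'$ of size $n_a-1$, both with data $\pi_a,\mathbf d_a$. It suffices, by induction, to find an outline for the new classes.

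Apply Lemma 2 to the function $(b,c)\mapsto e_{abc}/n_a$. The first family consists of the sets $\{b\}\times C$ and the sets $\{a\}\times\{c,\tilde c\}$. The second consists of the sets of pairs with a fixed $c$. Sums that are already integers are preserved. So we obtain natural numbers $f_{bc}\le e_{abc}$ with
$$\sum_c f_{bc}=n_b-[a=b],\qquad \sum_b f_{bc}=\mathbf d_a(c).$$
Moreover $f_{ac}+f_{a\tilde c}\le e_{aac}$. For $c\neq\tilde c$ this holds because $2e_{aac}/n_a$ is at most the integer $e_{aac}$. For $c=\tilde c$ it holds because $e_{aac}/n_a$ is at most the integer $e_{aac}/2$.

For $b\ne a$ put $e_{vbc}=f_{bc}$ and $e_{a'bc}=e_{abc}-f_{bc}$. Also put
$$e_{vvc}=0,\qquad e_{va'c}=f_{ac},\qquad e_{a'a'c}=e_{aac}-f_{ac}-f_{a\tilde c}.$$
Define the numbers in the reverse directions by duality, and keep all others. Then (O1) holds. So does (O2); for the pair $a',a'$ the sum is $n_a(n_a-1)-2(n_a-1)=(n_a-1)(n_a-2)$. The sums in (O3) are unchanged for the old classes. For $v$ the sum is $\mathbf d_a(c)$. For $a'$, using $e_{a'vc}=f_{a\tilde c}$, it is $\sum_b(e_{abc}-f_{bc})=(n_a-1)\mathbf d_a(c)$. ∎

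**The main construction.**

*Proof of Theorem 9.* Clearly (3) implies (1).

**Suppose that (1) holds.** Take the specification of Lemma 8 and the constant $K$ of Lemma 10. Allot $(K+1)^{|C|}$ classes to each vertex color. Consider the following conditions on $\mathbf x$ and on unknowns $n_a,\mathbf d_a,\mathbf w_a,e_{abc}$:

- (O1)–(O3) hold;
- for each $a$, either $n_a=0$ or $A_{\pi_a}(\mathbf d_a,\mathbf w_a)=\mathbf b_{\pi_a}$;
- the vector $(\sum_{\pi_a=\pi}n_a)_\pi$ lies in $\Gamma$, and its sum over $\Pi_i$ is $x_i$ for each $i$.

By Lemma 12, a solution gives a model, so $\mathbf x\in X$. Conversely, if $\mathbf x\in X$, apply Lemma 10 with $H=\emptyset$ and group the vertices by color and degree vector. This gives a solution.

Since we have a partition spectrum, the model has $n=\sum_ix_i$ vertices. Hence $n_a,\|\mathbf d_a\|\le n$ and $e_{abc}\le n^2$. By Lemma 1, the $\mathbf w_a$ can be chosen polynomially bounded in $n$, as can the quotients needed to express congruences. So $X$ is bounded Diophantine.

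**Suppose that (2) holds.** Call an equation *basic* if it has the form $w=1$, $u+v=w$ or $uv=w$. Represent each variable $u$ by the cardinality of a unary predicate $P_u$. These predicates may overlap. With a fresh $Q$ or $F$ for each equation, the three forms are expressed by:

- $\forall x\ \#_y[P_w(y)]=\#_y[y=x]$;
- $Q\subseteq P_w$, together with $\#_y[Q(y)]=\#_y[P_u(y)]$ and $\#_y[P_w(y)\wedge\neg Q(y)]=\#_y[P_v(y)]$;
- $F\subseteq P_u\times P_w$, together with $\forall x\,(P_w(x)\to\#_y[F(y,x)]=\#_y[y=x])$ and $\forall x\,(P_u(x)\to\#_y[F(x,y)]=\#_y[P_v(y)])$.

In each case the fresh predicate has a suitable interpretation exactly when the equation holds. We also require $P_{x_1},\dots,P_{x_k}$ to partition the domain. In this way we can say that a given system of basic equations has a solution extending $\mathbf x$ with all values at most $n=\sum_ix_i$.

In the definition of $X$, name all intermediate values and the differences $p(\mathbf x)-y_i$. We get a system $\mathcal E$ of basic equations that has a solution extending $\mathbf x$ exactly when $\mathbf x\in X$. For some constant $\ell\ge1$ and all $n\ge2$, such a solution can be chosen with values at most $n^\ell$. It remains to bring the values down to $n$.

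Let $L=4\ell$ and let $\beta$ be a new variable. Replace each variable $u$ of $\mathcal E$ by digits $u_0,\dots,u_{L-1}$, standing for $\sum_ju_j\beta^j$, and put $u_j=0$ for $j\ge L$. A basic equation now reads $\sum_{j<2L}\alpha_j\beta^j=\sum_{j<2L}w_j\beta^j$, where $\alpha_j$ is $[j=0]$, or $u_j+v_j$, or $\sum_{i\le j}u_iv_{j-i}$. Replace it by
$$\alpha_j+\kappa_j=w_j+\beta\kappa_{j+1}\quad(j<2L),\qquad\kappa_0=\kappa_{2L}=0,$$
with fresh carries $\kappa_j$. Tie each $x_i$ to its digits by Horner's rule, and break everything into basic equations. Call the result $\mathcal E'$.

Any solution of $\mathcal E'$ yields a solution of $\mathcal E$, because the carries telescope. Conversely, let $\mathbf x\in X$ and $\beta=\lfloor n^{1/3}\rfloor$. For large $n$ we have $L\le\beta$ and $n<\beta^4$, so the solution of $\mathcal E$ can be written with $L$ digits in base $\beta$. By induction $\kappa_j\le L\beta$, since $\alpha_j+\kappa_j\le L(\beta-1)^2+L\beta\le L\beta^2$. All values in the carry equations are therefore at most $L\beta^2\le n$. The values in Horner's rule are also at most $n$.

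So the sentence for $\mathcal E'$ has a spectrum that is contained in $X$ and misses only finitely many of its members. Each missing vector can be described by repeated addition of $1$, and we add these descriptions as disjuncts. ∎

The partition hypothesis is necessary. Without it, the three translations above can be used in an arbitrarily large domain. By Matiyasevich's theorem [22], every recursively enumerable set is then a spectrum.

**Consequences for model sizes.**

**Corollary 13.**

1. *For each fixed $\mathsf P^2$ sentence, the existence of a model of size $n$ is in NP for $n$ in binary, and is decidable in deterministic time polynomial in $n$. For some sentence the binary problem is NP-complete.*
2. *The size spectra of $\mathsf P^2$ form a proper subclass of those of first-order logic.*
3. *The size spectra of $\mathsf P^2$ are closed under complement in the positive integers if and only if $E_1=\Delta_0$. This would imply $\mathrm{NP}=\mathrm{coNP}$.*

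*Proof.* (1) There is a fixed number of unknowns, each polynomially bounded in $n$, so we can guess them or search through them. The set of $(a,b,c)$ for which $au^2+bv=c$ is solvable in $\mathbb N$ is NP-complete [21], and we may assume $u,v\le c$. Coding triples by positive integers with Cantor's pairing polynomial gives an NP-complete bounded Diophantine subset of $\mathbb N\setminus\{0\}$.

(2) First-order size spectra are the sets of positive integers in NE [17], and $\mathrm{NP}\subsetneq\mathrm{NE}$ by the nondeterministic time hierarchy theorem.

(3) By pairing, closure under complement in one dimension is equivalent to closure in all dimensions, and hence to $E_1=\Delta_0$. It would place the complement of the set from (1) in NP. ∎

## 5 Spectra of $\mathsf{GP}^2$ are prequadratic

We turn to the guarded logics. Here the counted formulas need not cover the domain.

**Theorem 14.** *Let $X\subseteq\mathbb N^k$.*

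1. *$X$ is a spectrum of $\mathsf{GP}^2_g$ if and only if it is prequadratic. A prequadratic formula for a given spectrum can be computed in triply exponential time.*
2. *$X$ is a spectrum of $\mathsf{GP}^2$ if and only if it is a finite union of prequadratic sets, each closed under addition.*

**Almost regular graphs.** The formula of Section 4 uses exact products. We replace them by inequalities, using the fact that a vertex can give up periods of its linear system and still have a witness. The degrees that result are only approximately equal, so Lemma 12 no longer applies directly. The following lemma takes its place.

**Lemma 15** (Realization). *For every palette and every $K\ge1$ there is an $N$, with $\log N$ polynomial in $|C|$ and $\log K$, such that the following holds. Let $V$ be a finite set partitioned into sets $V_\pi$ of sizes $n_\pi$. For $v\in V_\pi$, let $\mathbf d(v)\in\mathbb N^C$ be supported on the colors with source $\pi$. Put $e_c=\sum_v\mathbf d(v)(c)$. Suppose that:*

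- *(R1) $\sum_{t(c)=\pi}\mathbf d(v)(c)=|V_\pi\setminus\{v\}|$ for all $v$ and $\pi$;*
- *(R2) $e_c=e_{\tilde c}$, and $e_c$ is even if $c=\tilde c$;*
- *(R3) $\|\mathbf d(u)-\mathbf d(v)\|\le K$ whenever $u,v$ lie in the same $V_\pi$;*
- *(R4) each $n_\pi$ and each $e_c$ is either $0$ or at least $N$.*

*Then there is a colored graph on $V$ in which each $v\in V_\pi$ has color $\pi$ and degree vector $\mathbf d(v)$.*

The proof, with an explicit $N$, is in Appendix B. No assumption is made on the densities of the colors or on the ratios between the $n_\pi$.

Condition (R4) matters for silent colors too. For example, a bipartite graph with parts of even sizes $m,n$ and all degrees even cannot have exactly $mn-2$ edges. We cannot state with inequalities $z\le uv$ that the number of silent pairs is zero. We will state instead that it is divisible by $N$, which is a Presburger condition and is just as good.

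**Cores and profiles.** Fix a guarded specification, and let $K$ be given by Lemma 10. Let $Z_\pi$ be the set of $(\mathbf d,\mathbf w)\in\mathbb N^C\times\mathbb N^r$ with $\mathbf d$ supported on the audible colors with source $\pi$. Let $P_\pi$ be the set of periods of $A_\pi$ restricted to these coordinates. Put
$$K'=|C|\cdot\Big(K+\max_\pi\sum_{\mathbf p\in P_\pi}\|\mathbf p\|\Big),$$
and let $N$ be given by Lemma 15 for $K'$.

A *core* is a colored graph $H$, possibly empty, with at most $N(|\Pi|+2|C|)$ vertices. A *$\pi$-attachment* is a map $g$ that assigns to each $h\in H$ an edge color from $\pi$ to $\mathrm{col}(h)$. We write $\mathbf i_g=(\sum_h\mathbf 1_{g(h)},\mathbf 0)$.

By Lemma 1 we can compute $B$ such that $B-K$ bounds the entries of every minimal solution $\mathbf z\in Z_\pi$ of every system
$$A_\pi\mathbf z=\mathbf b_\pi-A_\pi(\mathbf i_g+\boldsymbol\xi),\tag{1}$$
where $g$ is a $\pi$-attachment to some core and $\|\boldsymbol\xi\|\le K$. A *$\pi$-profile* over $H$ is a pair $(g,\boldsymbol\beta)$, where $g$ is a $\pi$-attachment and $\boldsymbol\beta\in Z_\pi$, such that $\|\boldsymbol\beta\|\le B$ and $A_\pi(\boldsymbol\beta+\mathbf i_g)=\mathbf b_\pi$.

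Note the order of the choices: $K'$ does not depend on the size of the core.

**Computing a prequadratic representation.** For each core $H$ we define a formula $\Psi_H$ whose free variables stand for a census. It has the following existentially quantified variables:

- $n_\pi$, the number of vertices of color $\pi$ outside $H$;
- $y_{\pi,g,\boldsymbol\beta}$, the number of those with profile $(g,\boldsymbol\beta)$;
- $q_{\pi,\mathbf p}$ for $\mathbf p\in P_\pi$, a cap on the number of copies of $\mathbf p$ used by one such vertex;
- $\lambda_{\pi,\mathbf p}$, the number of copies of $\mathbf p$ used by all of them together;
- $e_c$ for audible $c$, the number of pairs of color $c$ outside $H$.

It is the conjunction of these conditions.

- (Census) $n_\pi=\sum_{g,\boldsymbol\beta}y_{\pi,g,\boldsymbol\beta}$. The free variables equal $(n_\pi)_\pi$ plus the census of $H$, and this vector is in $\Gamma$.
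- (Core) For each $h\in H$, the vector $\deg_H(h)+\sum_{\pi,g,\boldsymbol\beta}y_{\pi,g,\boldsymbol\beta}\mathbf 1_{\widetilde{g(h)}}$ extends to a solution of the system for $\mathrm{col}(h)$.
- (Close) If $\|\boldsymbol\beta-\boldsymbol\beta'\|>K$, then $y_{\pi,g,\boldsymbol\beta}=0$ or $y_{\pi,g',\boldsymbol\beta'}=0$.
- (Capacity) If $y_{\pi,g,\boldsymbol\beta}>0$, then for each $\pi'$,
$$\sum_{c\text{ audible},\ t(c)=\pi'}\Big(\boldsymbol\beta(c)+\sum_{\mathbf p}q_{\pi,\mathbf p}\,\mathbf p(c)\Big)\ \le\ n_{\pi'}-[\pi=\pi'].$$
- (Product) $\lambda_{\pi,\mathbf p}\le n_\pi q_{\pi,\mathbf p}$.
- (Matching) For audible $c$ with source $\pi$, we have $e_c=\sum_{g,\boldsymbol\beta}y_{\pi,g,\boldsymbol\beta}\,\boldsymbol\beta(c)+\sum_{\mathbf p}\lambda_{\pi,\mathbf p}\,\mathbf p(c)$. Also $e_c=e_{\tilde c}$, and $e_c$ is even if $c=\tilde c$.
- (Big) Each $n_\pi$ and each $e_c$ is $0$ or at least $N$.
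- (Silent) Let $E$ be the sum of the $e_c$ over audible $c$ from $\pi$ to $\pi'$, and let $n'=n_{\pi'}-[\pi=\pi']$. If $n_\pi,n_{\pi'}>0$, then $E+N\le n_\pi n'$ or $E\equiv n_\pi n'\pmod N$.

The last congruence is a disjunction over the residues of $n_\pi$ and $n'$. All other products of variables occur positively, on the larger side of an inequality. So $\Psi_H$ can be written as a prequadratic formula.

**Lemma 16.** *A vector is the census of a model if and only if it satisfies $\Psi_H$ for some core $H$.*

*Proof.* **Suppose that the vector is the census of a model.** We first choose a core, as in [8]. Start with $H=\emptyset$. As long as some vertex or edge color occurs outside $H$, but on fewer than $N$ vertices or ordered pairs, move the vertices involved into $H$. Each color triggers this at most once, so $H$ is a core. Now rearrange the model by Lemma 10. Outside $H$, each color still occurs either not at all or at least $N$ times.

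For $v\notin H$ of color $\pi$, let $g_v(h)=\mathrm{col}(v,h)$. Let $\mathbf z(v)\in Z_\pi$ be $(\mathrm{out}(v),\mathbf w(v))$ with the silent coordinates set to zero. Silent columns are zero, so $A_\pi(\mathbf z(v)+\mathbf i_{g_v})=\mathbf b_\pi$.

Let $\mathbf z_\pi$ be the pointwise minimum of the $\mathbf z(v)$ over these vertices. Then $\|\mathbf z(v)-\mathbf z_\pi\|\le K$. Subtract periods from $\mathbf z_\pi$ for as long as the result stays non-negative. This gives
$$\mathbf z_\pi=\mathbf r_\pi+\sum_{\mathbf p}q_{\pi,\mathbf p}\,\mathbf p,$$
where $\mathbf r_\pi$ lies above no period. Thus $\mathbf r_\pi$ is a minimal solution of (1) for $g=g_v$ and $\boldsymbol\xi=\mathbf z(v)-\mathbf z_\pi$. Consequently $\boldsymbol\beta(v)=\mathbf z(v)-\sum_{\mathbf p}q_{\pi,\mathbf p}\,\mathbf p$ has norm at most $B$, and $(g_v,\boldsymbol\beta(v))$ is a profile. If no vertex outside $H$ has color $\pi$, put $q_{\pi,\mathbf p}=0$.

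Set $\lambda_{\pi,\mathbf p}=n_\pi q_{\pi,\mathbf p}$, and give the other variables their intended values. (Close) holds since $\boldsymbol\beta(u)-\boldsymbol\beta(v)=\mathbf z(u)-\mathbf z(v)$. The left side of (Capacity) is the number of audible edges from an actual vertex to the vertices of color $\pi'$ outside $H$. (Big) and (Silent) hold by the choice of $H$, since $n_\pi n'-E$ counts silent pairs. The remaining conditions are immediate.

**Suppose that the vector satisfies $\Psi_H$.** Create a set $V_\pi$ of $n_\pi$ new vertices, and give $y_{\pi,g,\boldsymbol\beta}$ of them the profile $(g,\boldsymbol\beta)$. For each $\mathbf p\in P_\pi$, share $\lambda_{\pi,\mathbf p}$ copies of $\mathbf p$ among them as evenly as possible. By (Product), no vertex receives more than $q_{\pi,\mathbf p}$ copies.

Let $\mathbf z(v)$ be the vector $\boldsymbol\beta$ of $v$ plus the periods it receives. Define $\mathbf d(v)$ to agree with $\mathbf z(v)$ on audible colors, and define its silent entries so that (R1) holds. They are non-negative by (Capacity). We check the other hypotheses of Lemma 15.

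- (R2) For audible colors this is (Matching). The total for $o(\pi,\pi')$ is $n_\pi n'-E$, which is symmetric in $\pi$ and $\pi'$. When $\pi=\pi'$, both $n_\pi(n_\pi-1)$ and $E$ are even.
- (R3) By (Close), audible entries within $V_\pi$ differ by at most $K+\sum_{\mathbf p}\|\mathbf p\|$. Silent entries therefore differ by at most $K'$.
- (R4) For vertex colors and audible colors this is (Big). A silent total is non-negative, and is zero if $n_\pi$ or $n_{\pi'}$ is. Otherwise, by (Silent), it is at least $N$ or a multiple of $N$.

Lemma 15 gives a colored graph on the new vertices with degree vectors $\mathbf d(v)$. Join each new vertex to $H$ according to its attachment $g$. Since $A_\pi(\mathbf z(v)+\mathbf i_g)=\mathbf b_\pi$ and silent columns are zero, every new vertex has a witness. The vertices of $H$ have witnesses by (Core). By (Census) we have a model with the given census. ∎

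**From arithmetic to sentences.** To handle $\mathsf{GP}^2$ without global constraints, we decompose prequadratic sets into translates of monoids. Let $\mathbf a$ be a solution of a prequadratic system with matrix $A$. Let $M_{\mathbf a}$ be the set of non-negative vectors $\boldsymbol\delta$ such that $A\boldsymbol\delta=\mathbf 0$ and, for each atom $z_t\le z_uz_v$,
$$\delta_t\le a_u\delta_v+a_v\delta_u+\delta_u\delta_v.\tag{2}$$

**Lemma 17.** *The set $M_{\mathbf a}$ contains $\mathbf 0$, is closed under addition, and is a projection of the solution set of a homogeneous prequadratic system. Each $\mathbf a+M_{\mathbf a}$ consists of solutions, and finitely many of these sets cover all solutions.*

*Proof.* The right side of (2) is superadditive in $\boldsymbol\delta$. Using new variables, (2) can be written as $\delta_t+\delta'=a_u\delta_v+a_v\delta_u+\delta''$ together with $\delta''\le\delta_u\delta_v$. This proves the first sentence.

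Extend each solution $\mathbf z$ by its slacks $z_uz_v-z_t$, one for each atom. Inequality (2) says that the slack at $\mathbf a+\boldsymbol\delta$ is at least the slack at $\mathbf a$. So $\mathbf a+M_{\mathbf a}$ is the set of solutions whose extended vector lies above that of $\mathbf a$. By Dickson's lemma there are finitely many minimal extended vectors. ∎

*Proof of Theorem 14.* **Spectra have the stated form.** By Lemmas 8 and 16, every spectrum of $\mathsf{GP}^2_g$ is defined by summing coordinates in $\bigvee_H\Psi_H$.

For the time bound, the specification has exponential size. By Lemma 1, the number $K$, the periods and the number of periods are at most doubly exponential. Hence so are $K'$, $N$, the size of a core, and $B$. There are thus at most triply exponentially many cores and profiles, and the formula can be written down in triply exponential time.

Now suppose that the formulas are in $\mathsf{GP}^2$. Fix truth values for all their subsentences of the form $\exists x\,\phi(x)$, and add these values to $\psi$ as conjuncts. The disjoint union of two models of the new sentence is again a model, in which each element satisfies the same unary subformulas as before. This follows by induction on formulas, since guarded counts stay within a component. So each of the finitely many choices of truth values contributes a prequadratic set closed under addition.

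**Sets of the stated form are spectra.** Spectra are closed under finite unions, by taking disjunctions. By adding copies of variables, we may assume that the three variables in any product atom are distinct.

Use pairwise disjoint unary predicates $D_j$ for the variables. For an atom $z_t\le z_uz_v$ take fresh $E,F$ and the following variant of the sentence in [8, Section 6]:
$$\begin{aligned}&\forall x\,\big(D_t(x)\to\#_y[F(y,x)\wedge D_u(y)]=1\big)\ \wedge\\ &\forall x\,\big(D_u(x)\to\#_y[F(x,y)\wedge D_t(y)]=\#_y[E(x,y)\wedge D_v(y)]\big).\end{aligned}\tag{3}$$
It makes $|D_t|$ equal to the number of $E$-edges from $D_u$ to $D_v$. Suitable $E,F$ exist exactly when $|D_t|\le|D_u||D_v|$. Stating the linear equations as global constraints completes the proof of (1).

For (2), let $X$ be prequadratic and closed under addition. By Lemma 17, $X$ is a finite union of sets $\mathbf a+M$ with $\mathbf a\in\mathbb N^k$. Here $M$ is the projection, to the first $k$ coordinates, of the solution set of a homogeneous system with some matrix $A$. For one such set, take disjoint predicates $D_j$ for the variables of the system, further disjoint predicates $\mathit{Hub},U_1,\dots,U_k$, and a binary predicate $L$. Assert (3) for each product atom, together with the following:

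- there is a hub, and every non-hub $x$ satisfies $\#_y[L(y,x)\wedge\mathit{Hub}(y)]=1$;
- at each hub $x$, the counts $\ell_j=\#_y[L(x,y)\wedge D_j(y)]$ satisfy $A\boldsymbol\ell=\mathbf 0$;
- at each hub $x$, we have $\#_y[L(x,y)\wedge U_i(y)]=a_i+\ell_i$ for $i\le k$.

This is a $\mathsf{GP}^2$ sentence. Every member of $\mathbf a+M$ arises as $(|U_i|)_i$ in a model with one hub. In a model with $m$ hubs, summing over the hubs shows that $(|D_j|)_j$ solves the homogeneous system. Therefore $(|U_i|)_i=(m-1)\mathbf a+(\mathbf a+\boldsymbol\mu)$ for some $\boldsymbol\mu\in M$. This vector is in $X$, since $X$ contains $\mathbf a+M$ and is closed under addition. The disjunction of these sentences has spectrum $X$. ∎

## 6 Positive and negative results on richer global constraints

*Büchi arithmetic* is the first-order theory of $(\mathbb N,+,V_2)$, where $V_2(n)$ is the largest power of $2$ dividing $n$. Its definable relations are, effectively, those recognized by finite automata reading tuples in binary [9]. *Semenov arithmetic* is the theory of $(\mathbb N,+,n\mapsto2^n)$, which is also decidable [27].

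**Theorem 18.** *Given $\mathsf{GP}^2_g$ formulas $\psi,\phi_1,\dots,\phi_k$ and a formula $\theta$ of Büchi arithmetic, it is decidable whether $\psi$ has a finite model in which $\theta(|\phi_1|,\dots,|\phi_k|)$ holds.*

*Proof.* By Theorem 14, it suffices to decide whether a recognizable relation $R$ contains a tuple satisfying a given list of atoms $z\le uv$. Linear constraints are absorbed into $R$. We adapt the argument of [12], using induction on the number of atoms. With no atoms this is an emptiness test.

Otherwise, take an automaton for $R$ with $Q$ states that reads the least significant digits first. Call a variable a *factor* if it occurs on the right of an atom. Test whether $R$ contains a tuple in which every factor is at least $2^Q$.

If it does not, branch over the choice of a factor and of a value below $2^Q$ for it. In each branch some atom becomes linear, and the induction hypothesis applies.

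If it does, take an accepting run on such a tuple, of length $L$. The run has a loop, of some length $\ell\ge1$, within its first $Q$ letters. Every factor has a non-zero digit after the loop. Insert $j$ more copies of the loop. In the resulting tuple of $R$, every factor is at least $2^{j\ell}$ and every entry is below $2^{L+j\ell}$. Once $j\ell\ge L$, all atoms hold. ∎

**Corollary 19.** *For a $\mathsf{GP}^2_g$ sentence and a single unary $\mathsf{GP}^2_g$ formula, the spectrum is ultimately periodic, and a representation by arithmetic progressions can be computed. The size spectra of $\mathsf{GP}^2_g$ are exactly the ultimately periodic sets of positive integers, and so are closed under complement.*

*Proof.* Write the spectrum $X$ as a finite union of first projections of prequadratic systems. For a solution $\mathbf a$ of one of them, and $\boldsymbol\delta,\boldsymbol\delta'\in M_{\mathbf a}$, the progression $a_1+\delta_1+\mathbb N\delta'_1$ lies in $X$.

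A submonoid of $\mathbb N$ is a finite union of progressions whose initial terms and differences belong to it. Indeed, if it is non-trivial, fix a positive member and take the least member in each occurring residue class modulo it. By Lemma 17, finitely many of the progressions above therefore cover $X$. Enumerate them until Theorem 18 reports that no element of $X$ is left uncovered.

Conversely, every ultimately periodic set of positive integers is defined by a Boolean combination of global constraints. ∎

**Theorem 20.** *The problem in Theorem 18 is undecidable if $\theta$ is a formula of Semenov arithmetic. This holds even for quantifier-free $\theta$ and for formulas of $\mathsf{GP}^2$.*

*Proof.* Solvability of systems of basic equations is undecidable [22]. Given such a system, add variables $a,b,b'$ with $b=2^a$ and $b'=2^{2a}$. Following [10, Lemma 4], replace each equation $uv=w$ by
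$$u+u'=v+v'=b,\qquad w+w_1+w_2+w_3=b',$$
$$w\le uv,\qquad w_1\le uv',\qquad w_2\le u'v,\qquad w_3\le u'v',$$
with fresh $u',v',w_1,w_2,w_3$. The four products sum to $b^2=b'$, so all four inequalities are tight. Conversely, any solution of the original system extends to the new one when $a$ is large. Express the product atoms by (3), and put all the equations into $\theta$. ∎

## 7 Related work

The closest work is [8] and [7]. From [8] we take the notion of the spectrum of a tuple of formulas, the use of a small core together with attachments to it, and the idea behind sentence (3). The treatment of $\mathsf C^2$ there, like the earlier ones in [18, 5], relies on a bound on the degrees that are counted exactly. The switching step in Appendix B is of the kind used in those papers.

Decidability of finite satisfiability for guarded formulas with linear global constraints is due to [7]. That proof also counts base vectors and periods. It starts from a semilinear over-approximation of the possible counts, and decides whether some member of it is realizable. Theorem 14 describes precisely which cardinalities are realizable, and Theorem 18 and Corollary 19 depend on that description.

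The undecidability of two-variable logic with cardinality comparison is due to Grädel, Otto and Rosen [13], and [4] treats percentage quantifiers. Simulating multiplication by counting edges is familiar from this line of work. The main content of Theorem 9 is the opposite direction, from sentences to equations. The class $E_1$ bounds the values of the unknowns polynomially. It is contained in the class of Adleman and Manders [1], which bounds their lengths polynomially.

Prequadratic systems were introduced and shown decidable by Givan, McAllester, Witty and Kozen [12]. Cantone [10] recently proved that their satisfiability problem is NEXP-complete. Lemma 12 belongs to the method of amalgamation and detachment [3, 16, 23, 2]. Lemma 10 combines the conformal decompositions of Graver [15] with an averaging argument similar in spirit to those used for high-multiplicity bin packing [14]. Lemma 17 is analogous to Leroux's decomposition of the runs of a vector addition system [20].

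## 8 Conclusion

Over finite structures, the spectra of two-variable logics with arithmetic fall into three levels. Fixed counting gives linear constraints. Guarded comparison of counts adds upper bounds by products. Unguarded comparison adds exact products, with polynomially bounded unknowns when the whole domain is counted.

We do not claim that the triply exponential bound in Theorem 14 is optimal. Also, our translation from prequadratic formulas to guarded sentences uses elements that are not counted. So while every guarded partition spectrum is prequadratic, we have not determined which prequadratic sets are guarded partition spectra in dimension two or more.

## A Proof of Lemma 8: from sentences to specifications

Every subformula that begins with a quantifier has at most one free variable. A vertex color assigns truth values to all atoms $U(x)$ and $R(x,x)$, and to all such subformulas. An edge color is a triple $(\pi,\eta,\pi')$, where $\eta$ assigns truth values to the atoms $R(x,y)$ and $R(y,x)$. Its source is $\pi$, and its dual exchanges the two ends. A colored graph thus has an underlying structure.

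Each subformula is a Boolean combination of atoms and quantified subformulas. So a vertex color *claims* a truth value for it when $x=y$, and an edge color claims one when $x\ne y$. At a vertex of color $\pi$ with degree vector $\mathbf d$, the claimed value of $\#_y[\phi]$ is
$$[\pi\text{ claims }\phi(x,x)]+\sum_{c\text{ claims }\phi}\mathbf d(c).$$

The system for $\pi$ says that each Presburger quantifier, evaluated on the claimed counts, has the truth value claimed by $\pi$. Inequalities and their negations become equations by adding slack variables. For a linear term $\tau$, the condition $\tau\equiv\delta\pmod m$ becomes $\tau+mw=\delta+mw'$. Its negation becomes $\tau+mw=\delta+1+i+mw'$ together with $i+i'=m-2$.

The set $\Gamma$ says that the census is non-zero and that every color present claims $\psi$. The set $\Pi_i$ consists of the colors claiming $\phi_i$.

For $\mathsf{GP}^2_g$ we treat global constraints and subsentences $\exists x\,\phi(x)$ in $\Gamma$ instead of in the linear systems. Their values are determined by the census and the claims for their arguments. We require every color present to claim these values. The systems then involve only guarded counts. Let $o(\pi,\pi')$ be the triple whose $\eta$ makes every atom false. It falsifies every guard, so its columns are zero.

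By induction on subformulas, all claims made in a model of the specification are true in the underlying structure. Conversely, a model of $\psi$, colored by its actual truth values, is a model of the specification. There are exponentially many colors, and the construction takes exponential time. ∎

## B Proof of Lemma 15: realizing almost regular degrees

Put
$$\gamma=|C|,\qquad T=(K+1)^\gamma,\qquad\theta=\frac1{16\gamma T^2},\qquad N=100\,\gamma K^2T^2\,\theta^{-(\gamma+1)}.$$
Discard the vertex colors with $n_\pi=0$ and the edge colors with $e_c=0$. The *density* of an edge color is $p_c=e_c/(n_{s(c)}n_{t(c)})$. By (R2), $p_c=p_{\tilde c}$. The average of $\mathbf d(v)(c)$ over $V_{s(c)}$ is $p_cn_{t(c)}$, so (R3) gives
$$|\mathbf d(v)(c)-p_cn_{t(c)}|\le K\qquad(v\in V_{s(c)}).\tag{4}$$
By (R1), the densities of the colors from $\pi$ to $\pi'$ sum to $1-[\pi=\pi']/n_\pi$.

One of the $\gamma+1$ intervals $(\theta^{j+1},\theta^j]$, for $1\le j\le\gamma+1$, contains no density. Fix such a $j$ and put $\varepsilon=\theta^j$. Call $c$ *sparse* if $p_c\le\theta\varepsilon$, and *dense* if $p_c>\varepsilon$. Every color is one or the other. Put $\eta=\varepsilon/(4T^2)$. Then
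$$2\gamma\theta\varepsilon=\eta/2,\qquad \gamma K+2\gamma+2\le\eta N/2.\tag{5}$$

We first place the sparse colors exactly. We then place the dense colors approximately on part of $V$, and let Lemma 12 absorb the errors.

**Step 1: sparse colors.** We color some of the pairs so that each vertex $v$ has exactly $\mathbf d(v)(c)$ edges of each sparse color $c$. We treat the sets $\{c,\tilde c\}$ in order of non-decreasing density. Let $c$ be the next color, and put $p=p_c$, $m=n_{s(c)}$ and $n=n_{t(c)}$.

By (R2) we can add edges that give the prescribed degrees in $c$ and $\tilde c$, provided that loops and parallel edges are allowed. Here a $c$-edge $uv$ contributes to the $c$-degree of $u$ and to the $\tilde c$-degree of $v$. Counting both orientations of an edge when $c=\tilde c$, there are $e_c$ oriented $c$-edges. Choose the new edges so as to minimize the number of loops and, subject to that, the number of pairs of parallel edges, with earlier edges included.

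Suppose that a $c$-edge $uv$ is a loop or is parallel to another edge. All colors present have density at most $p$. By (4), $u$ has at most $\gamma(pn+K)$ neighbors in $V_{t(c)}$, and $v$ has at most $\gamma(pm+K)$ neighbors in $V_{s(c)}$.

Call an oriented $c$-edge $u'v'$ *blocked* if $u'$ or $v'$ lies in $\{u,v\}$, or $v'$ is a neighbor of $u$, or $u'$ is a neighbor of $v$. A vertex is the tail of at most $pn+K$ oriented $c$-edges, and the head of at most $pm+K$. So the number of blocked edges is at most
$$2(\gamma+2)(pn+K)(pm+K)=2(\gamma+2)\,e_c\Big(p+\frac Km+\frac Kn+\frac{K^2}{e_c}\Big)\le6\gamma\Big(\theta+\frac{3K^2}N\Big)e_c<e_c.$$

Take an edge $u'v'$ that is not blocked, and replace $uv,u'v'$ by the $c$-edges $uv',u'v$. Degrees are preserved. The new edges are not loops, and are not parallel to old edges. If $u=v$, the number of loops falls. If $u\neq v$, the two new edges are not parallel to each other either, so the number of parallel pairs falls and the number of loops does not rise. Both cases contradict our choice, so there are no loops or parallel edges.

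**Step 2: dense colors, approximately.** By (R3), $\mathbf d$ takes at most $T$ values on $V_\pi$. Choose $U_\pi\subseteq V_\pi$ with $|U_\pi|\ge n_\pi/T$ on which it has a constant value $\mathbf d_\pi$. Let $W_\pi=V_\pi\setminus U_\pi$ and $W=\bigcup_\pi W_\pi$. We now color all pairs inside $W$.

Fix $\pi,\pi'$, and let $S$ be the total density of the dense colors from $\pi$ to $\pi'$. Then $1\ge S\ge1-\gamma\theta\varepsilon-1/N>0$. For these colors put $q_c=p_c/S$. We have $q_c=q_{\tilde c}$ and
$$0\le q_c-p_c\le1-S\le\gamma\theta\varepsilon+1/N.$$

Define an infinite sequence $\chi_{\pi\pi'}$ of these colors greedily: its $i$th term is any color $c$ that has so far been used fewer than $q_ci$ times. Such a color exists because the $q_c$ sum to $1$. Among the first $i$ terms, each $c$ occurs at most $q_ci+1$ times, and hence at least $q_ci-(\gamma-1)$ times. So in any $\ell$ consecutive terms, the number of occurrences of $c$ is within $\gamma$ of $q_c\ell$.

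Number the vertices of $W$ by positive integers so that each $W_\pi$ is an interval. For $u<v$ with $u\in W_\pi$ and $v\in W_{\pi'}$, give $(u,v)$ the color $\chi_{\pi\pi'}(u+v)$, and give $(v,u)$ its dual. Let $w\in W_\pi$, and let $c$ be a dense color from $\pi$ to $\pi'$. The vertices of $W_{\pi'}$ below $w$ form an interval, as do those above $w$. Since $q_c=q_{\tilde c}$, the number of $c$-edges from $w$ is within $2\gamma+1$ of $q_c|W_{\pi'}|$.

Now recolor every pair inside $W$ that was colored in Step 1, giving it its sparse color. By (4), this affects at most $\gamma(\theta\varepsilon n_{\pi'}+K)$ pairs from $w$ to $W_{\pi'}$. Write $\deg_W$ for degree vectors in the resulting colored graph on $W$. Adding up the errors, and using (5) and $n_{\pi'}\ge N$, we get
$$\big|\deg_W(w)(c)-p_c|W_{\pi'}|\big|\le(2\gamma\theta\varepsilon+1/N)\,n_{\pi'}+\gamma K+2\gamma+1\le\eta\,n_{\pi'}.\tag{6}$$

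**Step 3: an outline.** Take as classes the sets $U_\pi$, with vectors $\mathbf d_\pi$, and the singletons $\{w\}$ for $w\in W$, with vectors $\mathbf d(w)$. Between singletons, use the coloring from Step 2. For $c$ from $\pi$ to $\pi'$ and $w\in W_\pi$, put
$$a_{wc}=\mathbf d(w)(c)-\deg_W(w)(c),\qquad b_c=|U_\pi|\,\mathbf d_\pi(c)-\sum_{w'\in W_{\pi'}}a_{w'\tilde c}.$$
We prescribe $a_{wc}$ pairs of color $c$ from $w$ to $U_{\pi'}$, the same number of color $\tilde c$ in the reverse direction, and $b_c$ pairs of color $c$ from $U_\pi$ to $U_{\pi'}$. All other numbers involving some $U_\pi$ are zero.

Condition (O3) holds by definition. For (O2), sum over the colors from $\pi$ to $\pi'$ and use (R1):
$$\sum_ca_{wc}=|U_{\pi'}|,\qquad\sum_cb_c=|U_\pi|\big(|U_{\pi'}|-[\pi=\pi']\big).$$

For (O1), let $D_c=\sum_{w\in W}\mathbf d(w)(c)$, and let $I_c$ be the number of ordered pairs of color $c$ inside $W$. Then $I_c=I_{\tilde c}$, and $I_c$ is even if $c=\tilde c$. We have
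$$b_c=e_c-D_c-D_{\tilde c}+I_c.$$
By (R2), $b_c=b_{\tilde c}$, and $b_c$ is even if $c=\tilde c$.

It remains to show that these integers are non-negative. If $c$ is sparse, then $a_{wc}$ and $b_c$ count pairs colored in Step 1, from $w$ to $U_{\pi'}$ and from $U_\pi$ to $U_{\pi'}$ respectively. Suppose that $c$ is dense. By (5), $K\le\eta n_{\pi'}$. So (4) and (6) give
$$\big|a_{wc}-p_c|U_{\pi'}|\big|\le2\eta\,n_{\pi'}.$$
Since $p_c|U_{\pi'}|\ge\varepsilon n_{\pi'}/T\ge4\eta n_{\pi'}$, we get $a_{wc}\ge0$. Applying the same estimate to $\tilde c$,
$$\begin{aligned}b_c&\ge|U_\pi|(p_c-\eta)\,n_{\pi'}-|W_{\pi'}|\big(p_c|U_\pi|+2\eta\,n_\pi\big)\\&\ge p_c|U_\pi||U_{\pi'}|-3\eta\,n_\pi n_{\pi'}\\&\ge(\varepsilon/T^2-3\eta)\,n_\pi n_{\pi'}>0.\end{aligned}$$

We therefore have an outline, and Lemma 12 provides the required graph. ∎
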